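# FedCluster Revisited: Simplifying the Convergence Proof via Round-Level Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the nonconvex convergence theorem for FedCluster, the cluster-cycling federated learning method of Chen, Chen, Zhou and Kailkhura. The proof applies smoothness once per learning round and compares only the *mean* displacement of the round with a gradient step. It needs no variance estimate, heterogeneity estimate, auxiliary iterates or lower bound on the number of rounds, and it improves the constant in the rate from $2$ to $11/16$. Like the original proof, it uses that clusters are scheduled in proportion to their data. This condition is missing from the original statement, and we show that the statement is false without it. The same argument gives corrected guarantees for arbitrary cluster sizes.

## I. Introduction

In federated learning, many devices train a common model on data that they keep locally. The standard method, FedAvg [2], alternates between local stochastic gradient descent (SGD) on the devices and averaging at a server. FedCluster [1] splits the devices into $M$ clusters and lets the clusters run FedAvg one after another, so that the global model changes $M$ times per round.

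The main theorem of [1] bounds the average squared gradient norm by $2C/\sqrt{TME}$. Here $T$ counts rounds, $E$ counts local steps, and $C$ collects the initial optimality gap, the heterogeneity of the clusters and the gradient variance. The proof follows an auxiliary averaged model through every local step. After a variance lemma and a drift lemma, it splits a squared norm into four terms and an inner product into three, and bounds these in an eight-step chain.

In this paper, we show that most of this work can be avoided. The theorem assumes $8LG^2ME\le C$, where $L$ is the smoothness constant and $G$ bounds the stochastic gradients. Consequently, if $\gamma$ is the sum of the learning rates in a round, an error of order $L\gamma^2G^2$ per round is affordable. The triangle inequality already gives that accuracy.

### A. Our Contributions

We prove the theorem from one lemma, whose proof consists of three short estimates. The result (Theorem 1) has a smaller constant than that of [1], holds for every $T\ge1$, and also covers deterministic cluster orders. The complete proof is in Appendices A and B.

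We also settle the role of the cluster sizes. The proof in [1] uses a balance condition that its theorem does not list (Assumption 1 below). Section IV gives a counterexample to the statement without this condition. Theorem 2 then shows what holds when clusters of arbitrary sizes are each visited once per round. Neither addition is needed for Theorem 1.

### B. Related Work

Viewing a full pass over the components as one perturbed gradient step is a classical idea for incremental gradient methods; see Mangasarian and Solodov [3], Solodov [4], and Bertsekas and Tsitsiklis [5]. It also underlies analyses of shuffled SGD [6], [7]. Our proof adapts this idea to stochastic local steps with averaging. Bounding the drift of local models by the accumulated learning rate times $G$ is standard for local SGD [8]. Our estimate (7) is essentially Lemma 2 of [1], which we reprove by the triangle inequality.

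Several later works study cyclic participation. The closest is that of Wang and Ji [9], who apply smoothness over a whole participation period and control the drift by two nested recurrences. Cho et al. [10] treat cyclic groups under the Polyak–Łojasiewicz condition. Li and Lyu [11] treat sequential training, which corresponds to one device per cluster. These works avoid bounded gradients and obtain finer bounds in their own settings, at the cost of tracking variance and heterogeneity. The nonconvex results of [9], [11] also require $\gamma\lesssim 1/L$. At the learning rate of [1] this means $T\gtrsim L^2ME$, which [1] does not assume. Our argument has no drift recurrence to solve and no restriction on $\gamma$.

Mismatched weights are known to make a federated method optimize the wrong objective. Wang et al. [12] quantified this by a chi-square term, and Theorem 2(a) follows their approach. The rescaling in Theorem 2(b) is the cluster analogue of a rescaling of local objectives in [13].

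## II. FedCluster: The Cluster-Cycling Framework

There are $n$ devices, and device $k$ holds a fraction $p_k>0$ of the data. The devices are partitioned into clusters $\mathcal S_1,\dots,\mathcal S_M$ with weights $q_m=\sum_{k\in\mathcal S_m}p_k$. Round $j$ consists of $M$ cycles, which activate the clusters $\sigma_j(1),\dots,\sigma_j(M)$ in turn. The schedule $\sigma_j$ may be random and is fixed when the round begins.

**Assumption 1** (Balanced schedule). *Given the global model at the start of a round, the expected number of cycles assigned to cluster $m$ in that round is $Mq_m$, for every $m$.*

**Comparison:** The proof in [1] uses a stronger property, namely that each individual cycle activates cluster $m$ with probability $q_m$, independently of the model at the start of the round. This enters the last expectation in the proof of its Lemma 1, and step (iv) in the proof of its Theorem 1. Thus Assumption 1 asks for nothing beyond what that proof uses.

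**Generality:** Assumption 1 covers both of the following schedules.

- *Cycling.* If each $\sigma_j$ is a permutation, as described in [1], the assumption says exactly that $q_m=1/M$ for all $m$. The order may be fixed, reshuffled, or chosen from the history.
- *Weighted sampling.* For arbitrary weights, the assumption holds if each cycle draws cluster $m$ with probability $q_m$.

## III. Convergence Analysis of FedCluster with Local SGD

### A. Problem Formulation and Algorithm

Let $f(w;\xi)$ be the loss of a model $w\in\mathbb R^d$ on a sample $\xi$, and let $f_k(w)$ be its average over the dataset $\mathcal D^{(k)}$ of device $k$. The cluster losses and the objective are

$$
F_m=\sum_{k\in\mathcal S_m}\frac{p_k}{q_m}f_k,\qquad f=\sum_{k=1}^n p_kf_k=\sum_{m=1}^M q_mF_m .
$$

As in the theorem of [1], all devices of the active cluster participate.

> **Algorithm 1** (FedCluster with local SGD [1]). Start from $W_0$. For each round $j=0,\dots,T-1$ and each cycle $K=0,\dots,M-1$, put $m=\sigma_j(K+1)$ and do the following.
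>
> 1. Each device $k\in\mathcal S_m$ sets $w^{(k)}_{j,K,0}=W_{jM+K}$. For $t=0,\dots,E-1$, it draws a fresh uniform sample $\xi^{(k)}_{j,K,t}\in\mathcal D^{(k)}$ and computes
> $$w^{(k)}_{j,K,t+1}=w^{(k)}_{j,K,t}-\eta_{j,K,t}\nabla f\big(w^{(k)}_{j,K,t};\xi^{(k)}_{j,K,t}\big).$$
> 2. The server sets $W_{jM+K+1}=\sum_{k\in\mathcal S_m}\frac{p_k}{q_m}w^{(k)}_{j,K,E}$.

**Assumption 2.** *There are constants $L,G>0$ with the following properties.*

1. *Each $f(\cdot;\xi)$ is bounded below and has an $L$-Lipschitz gradient.*
2. *For each device $k$, the bound $\mathbb E_{\xi\sim\mathcal D^{(k)}}\|\nabla f(w;\xi)\|^2\le G^2$ holds at its local models $w=w^{(k)}_{j,K,t}$ and at the global models $w=W_{jM}$.*

Both items are part of Assumption 2 of [1]. Item 2 and Jensen's inequality give $\|\nabla f(W_{jM})\|\le G$. Item 1, integrated along a segment, gives the usual inequality

$$
f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac L2\|y-x\|^2. \tag{1}
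$$

### B. Convergence Result

Let $\Delta=\mathbb Ef(W_0)-\inf f$. We take it to be finite, since otherwise there is nothing to prove. The constant of [1] is

$$
C=2\Delta+4L\Big(H_{\rm cluster}+\sum_{m=1}^M q_m^{-1}\sum_{k\in\mathcal S_m}p_k^2s_k^2\Big),
$$

where $s_k^2$ bounds the variance of the stochastic gradients of device $k$, and

$$
H_{\rm cluster}=\sup_w\sum_{m=1}^Mq_m\|\nabla F_m(w)-\nabla f(w)\|^2 .
$$

Convergence is measured by $R_T=\frac1T\sum_{j=0}^{T-1}\mathbb E\|\nabla f(W_{jM})\|^2$.

**Theorem 1.** *Under Assumptions 1 and 2, run Algorithm 1 with $\eta_{j,K,t}\equiv(TME)^{-1/2}$. Then, for every $T\ge1$,*

$$
R_T\le\frac{\Delta+\frac32LG^2ME}{\sqrt{TME}}. \tag{2}
$$

*In particular, if $ME\le C/(8LG^2)$, then*

$$
R_T\le\frac{11}{16}\cdot\frac{C}{\sqrt{TME}}\le\frac{2C}{\sqrt{TME}}, \tag{3}
$$

*and $T\ge C^2/(2\epsilon^2ME)$ rounds suffice for $R_T\le\epsilon$.*

The last bound in (3) and the complexity $T\propto C^2/(ME)$ are the conclusions of Theorem 1 of [1]. Its further hypothesis $T\ge L^2\max(1,\frac{16}{EM})$ is not needed. By (2), heterogeneity and variance matter in that theorem only because they enlarge $C$, and with it the permitted range of $ME$.

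When unequal clusters are each visited once per round, Assumption 1 fails. One can then either accept a bias term or rescale the learning rates.

**Theorem 2.** *Under Assumption 2, let the weights $q_m$ be arbitrary, let every $\sigma_j$ be a permutation, and let $ME\le C/(8LG^2)$.*

*(a) With $\eta_{j,K,t}\equiv(TME)^{-1/2}$ and $\chi^2=\sum_m(\frac1M-q_m)^2/q_m$,*

$$
R_T\le\frac{11}{8}\cdot\frac{C}{\sqrt{TME}}+\chi^2H_{\rm cluster}. \tag{4}
$$

*(b) With $\eta_{j,K,t}=Mq_{\sigma_j(K+1)}(TME)^{-1/2}$, the bounds (2) and (3) hold unchanged.*

## IV. A Counterexample for Unbalanced Schedules

### A. Setup

Take $d=1$, $E=1$, $W_0=0$ and $M=2$ clusters of one device each. The first device holds three samples, each with loss $\frac14\sin w$. The second holds one sample, with loss $-\frac14\sin w$. These losses are smooth, bounded and nonconvex. We have $(q_1,q_2)=(\frac34,\frac14)$ and $f(w)=\frac18\sin w$, with constants

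$$
L=G=\tfrac14,\qquad s_1=s_2=0,\qquad \Delta=\tfrac18,\qquad H_{\rm cluster}=\tfrac3{64},\qquad C=\tfrac{19}{64}.
$$

Then $ME=2\le\frac{19}8=C/(8LG^2)$ and $L^2\max(1,\frac{16}{EM})=\frac12$. Hence every hypothesis printed in Theorem 1 of [1] holds for all $T\ge1$.

### B. Effect of Unequal Cluster Weights

Let $\eta=(2T)^{-1/2}$ and visit each cluster once per round, in any order. A round starting at $x$ moves to $y=x-\eta h(x)$ and then to $y+\eta h(y)$, where $h=\pm\frac14\cos$ according to the order. Its net displacement has size

$$
\eta\,|h(y)-h(x)|\le\frac{\eta^2}{16}=\frac1{32T}.
$$

Thus $|W_{2j}|\le\frac1{32}$ for all $j\le T$. Since $f'(w)^2\ge(1-w^2)/64$, we obtain $R_T\ge(1-2^{-10})/64$. However, $2C/\sqrt{TME}\le0.95/64$ for all $T\ge800$. So the bound of [1] fails here, whatever the distribution of the permutations.

In this example $\chi^2=\frac13$ and $\chi^2H_{\rm cluster}=\frac1{64}$. The coefficient of the bias term in (4) is therefore within $0.1\%$ of the best possible.

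## V. Conclusion

The convergence theorem for FedCluster follows from two facts about a round: all its models stay close to the starting point, and its mean displacement is therefore nearly a gradient step. This gives a shorter proof and a stronger bound, and it shows exactly where the cluster weights enter. Like the theorem itself, the argument relies on bounded gradients. It does not replace the finer analyses [9]–[11] that dispense with that assumption.

## Appendix A. Supporting Lemma

**Lemma 1.** *Let Assumption 2 hold. Suppose that the learning rates of round $j$ are nonnegative, are fixed when the round begins, and have a deterministic sum $\sum_{K,t}\eta_{j,K,t}=\gamma$. Put*

$$
v_j=\sum_{K,t}\eta_{j,K,t}\nabla F_{\sigma_j(K+1)}(W_{jM}).
$$

*Then*

$$
\mathbb E\langle\nabla f(W_{jM}),v_j\rangle\le\mathbb Ef(W_{jM})-\mathbb Ef(W_{(j+1)M})+\tfrac32L\gamma^2G^2. \tag{5}
$$

*Proof.* Write $x=W_{jM}$ and $x^+=W_{(j+1)M}$. Let $\mathbb E_j$ denote expectation given everything fixed at the start of the round, including $x$ and $\sigma_j$.

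Index the local steps of the round by $i=(K,t,k)$ with $k\in\mathcal S_{\sigma_j(K+1)}$. Step $i$ evaluates a stochastic gradient $g_i$ at a local model $w_i$ on device $k(i)$. With $c_i=\eta_{j,K,t}\,p_k/q_{\sigma_j(K+1)}$, the definitions give

$$
x-x^+=\sum_ic_ig_i,\qquad v_j=\sum_ic_i\nabla f_{k(i)}(x),\qquad\sum_ic_i=\gamma. \tag{6}
$$

First, every local or global model $w$ of the round, including $x^+$, satisfies

$$
\big(\mathbb E_j\|w-x\|^2\big)^{1/2}\le\gamma G. \tag{7}
$$

Indeed, this $L^2$ distance starts at zero. By the triangle inequality, a local step raises it by at most $\eta_{j,K,t}G$, and an average is no farther from $x$ than the farthest of the models averaged.

Second, each sample is fresh, so $\mathbb E_jg_i=\mathbb E_j\nabla f_{k(i)}(w_i)$. By (6), smoothness and (7),

$$
\big\|\mathbb E_j[x-x^+]-v_j\big\|\le\sum_ic_i\,L\,\mathbb E_j\|w_i-x\|\le L\gamma^2G. \tag{8}
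$$

Finally, apply (1), and then use (7), (8) and $\|\nabla f(x)\|\le G$:

$$
\begin{aligned}
\mathbb E_jf(x^+)&\le f(x)-\big\langle\nabla f(x),\mathbb E_j[x-x^+]\big\rangle+\tfrac L2\,\mathbb E_j\|x^+-x\|^2\\
&\le f(x)-\langle\nabla f(x),v_j\rangle+L\gamma^2G^2+\tfrac L2\gamma^2G^2 .
\end{aligned}
$$

Taking expectations gives (5). ∎

## Appendix B. Proof of Theorem 1

The learning rates of each round sum to $\gamma=\sqrt{ME/T}$. By Assumption 1,

$$
\mathbb E[v_j\mid W_{jM}]=\frac{\gamma}{M}\sum_{m=1}^M Mq_m\nabla F_m(W_{jM})=\gamma\nabla f(W_{jM}).
$$

Hence the left side of (5) equals $\gamma\,\mathbb E\|\nabla f(W_{jM})\|^2$. Summing over $j$ and dividing by $\gamma T$ gives

$$
R_T\le\frac{\Delta}{\gamma T}+\frac32L\gamma G^2=\frac{\Delta+\frac32LG^2ME}{\sqrt{TME}},
$$

which is (2). Since $\Delta\le C/2$, the hypothesis $LG^2ME\le C/8$ bounds the numerator by $\frac C2+\frac{3C}{16}=\frac{11}{16}C$. This proves (3). The stated number of rounds suffices because $(11/16)^2<\frac12$. ∎

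## Appendix C. Proof of Theorem 2

In both parts, the learning rates of a round again sum to $\gamma=\sqrt{ME/T}$.

(a) Write $a=\nabla f(W_{jM})$ and $b=\frac1M\sum_m\nabla F_m(W_{jM})$, so that $v_j=\gamma b$. The numbers $\frac1M-q_m$ sum to zero, so the Cauchy–Schwarz inequality gives

$$
\|b-a\|^2=\Big\|\sum_m\big(\tfrac1M-q_m\big)\big(\nabla F_m(W_{jM})-a\big)\Big\|^2\le\chi^2H_{\rm cluster}.
$$

Since $2\langle a,b\rangle\ge\|a\|^2-\|b-a\|^2$, the left side of (5) is at least $\frac\gamma2\big(\mathbb E\|a\|^2-\chi^2H_{\rm cluster}\big)$. Summing as in Appendix B yields

$$
\tfrac12\big(R_T-\chi^2H_{\rm cluster}\big)\le\frac{11}{16}\cdot\frac{C}{\sqrt{TME}},
$$

which is (4).

(b) Here $v_j=\gamma\sum_mq_m\nabla F_m(W_{jM})=\gamma\nabla f(W_{jM})$ for every permutation. The rest of Appendix B applies without change. ∎
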